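# Estimation of low rank density matrices from a fixed set of measurements: a quadratic barrier in the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times m$ density matrix of rank $r$ can be estimated at the optimal rate in trace and Frobenius norm from about $mr$ Pauli observables. In operator norm, the known analysis of the Dantzig estimator needs about $mr^2$ observables, and Xia (2017) asked whether this is necessary. We prove that once the observables are fixed, it is necessary for every choice of observables and every estimator. If $n$ observables, $m\le n\le cm^2$, share $N\ge m^2r^2$ copies of the state equally, the worst-case operator norm error is at least
$$\frac{m}{\sqrt N}\Big(1+\sqrt{\frac{mr^2}{n}}\Big)$$
up to powers of $\log m$. The same barrier holds for every linear design in trace regression with Gaussian noise and, at high precision, for every fixed family of measurement bases.

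We also sharpen the upper bounds for the Dantzig estimator, and so identify the fixed-design minimax rate in all Schatten $p$-norms up to logarithmic factors. For $p\ge2$, the rate of complete tomography requires $mr^{2-2/p}\wedge m^2$ fixed observables. About $mr$ suffice if they are drawn independently of the state, so randomizing the design can lower the minimax error by a factor of nearly $\sqrt r$.

*MSC:* 62C20, 81P50, 62H12. *Keywords:* quantum state tomography, low rank, fixed design, minimax lower bound, Schatten $p$-norms.

## 1. Introduction

Write $\mathbb H_m$ for the space of Hermitian $m\times m$ matrices. A *density matrix* is an element of $\mathcal S_m=\{S\in\mathbb H_m:S\succeq0,\ \operatorname{tr}S=1\}$, and
$$\mathcal S_{m,r}=\{S\in\mathcal S_m:\operatorname{rank}S\le r\}.$$
In quantum state tomography by Pauli measurements, one chooses $n$ Pauli observables and measures each on $K$ copies of an unknown state $\rho\in\mathcal S_{m,r}$. The experiment has two costs: the number $n$ of settings and the number $N=nK$ of copies. Put $\tau=m/\sqrt N$. When all $m^2$ observables are used, the minimax error in Schatten $p$-norm is, up to logarithms,
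$$\phi_p=\tau r^{1/p}\wedge\tau^{1-1/p}\wedge1; \tag{1.1}$$
see [15, 24, 25]. The question is how far $n$ can be reduced without losing this rate.

Gross [10] showed that about $mr$ random observables determine a given state. Liu [17] proved the restricted isometry property (RIP) for such observables, so a single list serves all states. With the estimators of Candès and Plan [5], this gives the optimal rate for $p\le2$; see [9, 19].

For $p>2$, Xia [24] bounded the error of a Dantzig estimator by $\tau r^{1/p}(1+\sqrt{mr^2/n})$, up to logarithms. This matches (1.1) when $n\gtrsim mr^2$, and Section 5 of [24] asks whether that condition is necessary. The same condition occurs for sub-Gaussian designs in [23]. Carpentier and Kim [6] need it for iterative hard thresholding, in the form of a RIP constant of order $r^{-1/2}$.

The answer depends on the order of quantifiers. If the state is chosen first and the design is then drawn at random, sample splitting removes the condition (Proposition 4.3). In a similar spirit, Stöger and Zhu [20] used independence of the design and the signal to remove a factor $r$ from the analysis of gradient descent. The proofs in [6, 24], however, give a stronger kind of guarantee: one design works for every state. This is the guarantee that RIP provides, and the one that a fixed measuring device needs.

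We show that for such guarantees the minimax rate contains a second term,
$$\psi=(r\tau\wedge1)\sqrt{m/n}. \tag{1.2}$$
No choice of observables and no estimator can remove it (Theorem 3.1), and the Dantzig estimator attains $\phi_p+\psi$ (Theorem 4.1). The lower bound does not depend on the Pauli structure. It holds for arbitrary linear designs (Theorem 3.2) and arbitrary measurement bases (Theorem 3.3). In particular, no deterministic property of a design can replace the condition $n\gtrsim mr^2\wedge m^2$.

The closest lower bounds that we know concern sparse vectors. Chen, Li, Tian and Zhu [7] proved that sup-norm recovery of $k$-sparse vectors from a Gaussian design needs order $k^2$ measurements when both the signal *and the noise* may depend on the design. Cai and Guo [3] proved a related bound for confidence intervals under a random design with unknown covariance. Here the design is arbitrary and known, and the noise is the independent sampling noise of the experiment.

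The proof runs as follows. Every design has in its kernel a matrix $S-H$, where $S$ has rank two and norm of order one, and $\|H\|_1\lesssim\sqrt{n/m}$. Kernel elements of this kind are familiar from the study of Gelfand widths [14]. This does not yet give a lower bound, because $H$ may have full rank. Now a rank one perturbation of size $\tau$ in a random direction cannot be located from the data, but its mean has full rank and does shift the data. We show that $r$ such perturbations can imitate the shift $tH$, in total variation, for $t$ nearly as large as $r\tau\sqrt{m/n}$. They therefore hide the low rank matrix $tS$.

The imitation uses moment matching, as in [4, 16], with one new step. We tilt two Wishart-type priors so that the quadratic term of the Gaussian likelihood cancels. On a convex set, the two mixture densities then become explicit products of determinants, whatever the design.

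## 2. Backgrounds and preliminaries

### 2.1. Notations

We write $\langle A,B\rangle=\operatorname{tr}(A^*B)$ and $\|A\|_p$ for the Schatten norms. The Euclidean norm of a vector is $|x|$. For $A\in\mathbb H_m$, the positive and negative parts are $A_\pm$, and $|A|=A_++A_-$. The projector onto a subspace $V$ is $P_V$, and $A$ is *supported on* $V$ if $A=P_VAP_V$. For a finite family $C=(C_\alpha)$ of matrices of equal size, let
$$\beta(C)=\sup_{|z|=1}\Big\|\sum_\alpha z_\alpha C_\alpha\Big\|_2^2$$
be the norm of its Gram matrix. For Hermitian families, real and complex $z$ give the same value.

Throughout, $\ell=\log m$, and $m$ exceeds a large absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences. We always assume
$$m\le n\le2^{-10}m^2,\qquad 2\le r\le m. \tag{2.1}$$
The quantities $\tau=m/\sqrt N$, $\phi_p$ and $\psi$ are as in (1.1) and (1.2).

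### 2.2. Fixed designs and observation models

For $m=2^b$, a *Pauli observable* is a tensor product of $b$ matrices from $\{I,\sigma_x,\sigma_y,\sigma_z\}$. These $m^2$ matrices are orthogonal and satisfy $W^2=I$. Measuring $W$ in the state $\rho$ gives a sign $\pm1$ with mean $\langle W,\rho\rangle$.

**Assumption 1 (Binomial model, fixed design).** The design consists of at most $n$ distinct Pauli observables $W_j$ and integers $K_j$ such that
$$\sum_jK_j\le N,\qquad \max_jK_j\le N/m.$$
Each $W_j$ is measured $K_j$ times, and all outcomes are independent. We denote this class of designs by $\mathfrak D(n,N)$.

The class $\mathfrak D(n,nK)$ contains every set of $n$ observables measured $K$ times each. It also allows an observable to receive $n/m$ times the average number of copies.

**Assumption 2 (Gaussian model, fixed design).** Given $A_1,\dots,A_n\in\mathbb H_m$, put $\mathcal A\Theta=(\langle A_j,\Theta\rangle)_{j\le n}$. One observes $\mathcal A\Theta+g$, where $g\sim\mathcal N(0,I_n)$.

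The noise level is absorbed in the matrices $A_j$, some of which may be zero. We call such a design *$N$-bounded* if
$$\sum_j\|A_j\|_2^2\le mN\qquad\text{and}\qquad\beta(A)\le N.$$
For a design in $\mathfrak D(n,N)$, the family $(\sqrt{K_j}\,W_j)$ is $N$-bounded.

### 2.3. Some useful lemmas

**Lemma 1 (Tropp [21]).**

(a) Let $Z=\sum_ig_iZ_i$, with fixed $d_1\times d_2$ matrices $Z_i$ and independent standard real or complex Gaussians $g_i$. Put $v=\|\sum Z_i^*Z_i\|_\infty\vee\|\sum Z_iZ_i^*\|_\infty$. Then $\mathbb P(\|Z\|_\infty\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$. For Hermitian $Z_i$ and real $g_i$, also $\mathbb E\operatorname{tr}e^{\theta Z}\le d_1e^{\theta^2v/2}$ for all real $\theta$.

(b) Let $Z_i\in\mathbb H_d$ be independent and centered, with $\|Z_i\|_\infty\le U$ and $\|\sum\mathbb EZ_i^2\|_\infty\le v$. Then $\mathbb P(\|\sum Z_i\|_\infty\ge t)\le2d\exp\{-t^2/(2v+2Ut/3)\}$.

**Lemma 2 (Hargé [13]).** Suppose a probability measure $\zeta$ has mean zero and a log-concave density with respect to a centered Gaussian measure $\gamma$. Then $\int f\,d\zeta\le\int f\,d\gamma$ for every nonnegative convex $f$.

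**Lemma 3.** If $S\in\mathcal S_m$ and $\rho\in\mathcal S_{m,r}$, then $\|S-\rho\|_1\le2r^{1-1/p}\|S-\rho\|_p$ for all $1\le p\le\infty$.

*Proof.* The quadratic form of $\Delta=S-\rho$ is nonnegative on $\ker\rho$, so $\operatorname{rank}\Delta_-\le r$. Since $\operatorname{tr}\Delta=0$, we have $\|\Delta\|_1=2\|\Delta_-\|_1$. Apply Hölder's inequality. ∎

The next statement is [24, Lemma 6], rescaled, with $\delta^-=m^{-3/2}$ and $\delta^+=m^{-1}$. It is used only for upper bounds.

**Lemma 4 (Xia).** Let $W_1,\dots,W_n$ be independent uniform Pauli observables. Put $\mathcal RA=\frac mn\sum_j\langle A,W_j\rangle W_j$ and $\gamma=C\ell^3\sqrt{m/n}$. With probability at least $1-1/m$, all $A,B\in\mathbb H_m$ satisfy
$$|\langle\mathcal RA-A,B\rangle|\le\gamma\big(\|A\|_2\|B\|_1+\|A\|_1\|B\|_2\big)+\gamma^2\|A\|_1\|B\|_1. \tag{2.2}$$

## 3. Minimax lower bounds

All infima in this section run over all estimators, including randomized ones.

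**Theorem 3.1.** Under Assumption 1, for every design in $\mathfrak D(n,N)$ and every $1\le p\le\infty$,
$$\inf_{\hat\rho}\sup_{\rho\in\mathcal S_{m,r}}\mathbb P_\rho\Big\{\|\hat\rho-\rho\|_p\ge c\Big(\phi_p+\frac{\psi}{\ell^6}\Big)\Big\}\ge\frac13. \tag{3.1}$$
If $n\le mr/2$, the same holds with the threshold $c\,(m/n)^{(1-1/p)\wedge(1/2)}$.

The term $\phi_p$ is the known bound of [15, 24], carried over to arbitrary designs. The new term is $\psi$, and it is present for every linear design.

**Theorem 3.2.** Under Assumption 2, let $r\ge C\ell^6$.

(i) If $\sum_j\|A_j\|_2^2\le mN$, then
$$\inf_{\hat\Theta}\ \sup_{\Theta\in\mathbb H_m,\ \operatorname{rank}\Theta\le r}\mathbb P_\Theta\Big\{\|\hat\Theta-\Theta\|_\infty\ge\frac{c\,r\tau}{\ell^6}\sqrt{\frac mn}\Big\}\ge\frac13 .$$

(ii) If the design is $N$-bounded, the same holds with the supremum over $\mathcal S_{m,r}$ and the threshold $c\psi/\ell^6$.

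**Remark 1.** The hypothesis of (i) only fixes the scale of the design. The conclusion also covers real square matrices. Indeed, $\Theta\mapsto\operatorname{Re}\Theta+\operatorname{Im}\Theta$ is a Frobenius isometry of $\mathbb H_m$ onto $\mathbb R^{m\times m}$. It at most doubles the rank and changes the operator norm by a factor at most $\sqrt2$.

For a typical realization of a Gaussian or Rademacher design with noise level $\sigma$, we have $\tau\asymp\sigma\sqrt{m/n}$. The conditional minimax error is therefore at least $c\sigma mr/(n\ell^6)$.

**Theorem 3.3.** Fix any $M\le2^{-10}m$ orthonormal bases of $\mathbb C^m$. Measure $K$ copies of $\rho$ in each, so that the basis $(e_i)$ returns $i$ with probability $e_i^*\rho e_i$. If $r\ge C\ell^6$ and $N=MK\ge m^3r^2$, then
$$\inf_{\hat\rho}\sup_{\rho\in\mathcal S_{m,r}}\mathbb P_\rho\Big\{\|\hat\rho-\rho\|_\infty\ge\frac{c}{\ell^6}\,\frac r{\sqrt M}\sqrt{\frac mN}\Big\}\ge\frac13 .$$

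A complete set of mutually unbiased bases gives an error of order $\sqrt{m\ell/N}$ [11]. Up to logarithms, this rate therefore requires $r^2\wedge m$ fixed bases, even if they are entangled.

The three theorems rest on one construction.

**Proposition 3.4.** Let the design be $N$-bounded, let $r\ge C\ell^6$, and let $V_0\subset\mathbb C^m$ be a subspace of dimension at least $m/3$. There are a number $a$, a matrix $F\in\mathbb H_m$ and random matrices $\Theta_0,\Theta_1\succeq0$, all three supported on $V_0$, with the following properties.

1. We have $\operatorname{rank}F\le2$ and $\|F\|_1\le1$.
2. Almost surely, $\operatorname{rank}\Theta_i\le r$ and $\operatorname{tr}\Theta_i\le r\tau$ for $i=0,1$.
3. Almost surely, $\langle F,\Theta_0\rangle\le a$ and $\langle F,\Theta_1\rangle\ge a+c\,\ell^{-11/2}\,r\tau\sqrt{m/n}$.
4. The laws of $\mathcal A\Theta_0+g$ and $\mathcal A\Theta_1+g$ are within total variation distance $1/20$.

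**Remark 2.** The term $\psi$ is thus already incurred in estimating the expectation of a single known observable $F$ of rank two. This observable and the two priors depend on the design, which is why a random design escapes the bound.

## 4. Dantzig estimator and optimal convergence rates

### 4.1. Dantzig estimator

Let $W_1,\dots,W_n$ be Pauli observables, with repetitions allowed. Each is measured $K$ times, $Y_j$ is the average outcome, and $N=nK$. In our normalization, the estimator of [24] is
$$\hat\rho=\arg\min\Big\{\operatorname{tr}(S\log S):\ S\in\mathcal S_m,\ \Big\|\frac mn\sum_{j=1}^n(Y_j-\langle S,W_j\rangle)W_j\Big\|_\infty\le\epsilon\Big\}, \tag{4.1}$$
where $\epsilon=C\tau\sqrt\ell$. If the feasible set is empty, $\hat\rho$ is any density matrix. The estimator does not use the value of $r$.

### 4.2. Schatten $p$-norm convergence rates

**Theorem 4.1.** Fix a list $W_1,\dots,W_n$ satisfying (2.2). For each $\rho\in\mathcal S_{m,r}$, with probability at least $1-1/m$, the following holds for all $1\le p\le\infty$:
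$$\|\hat\rho-\rho\|_p\le C\ell^6\Big((\tau^{1-1/p}\wedge1)+(m/n)^{(1-1/p)\wedge(1/2)}\Big). \tag{4.2}$$
If $n\ge Cmr\ell^6$, then on the same event
$$\|\hat\rho-\rho\|_p\le C\big(\ell^{1/2}\phi_p+\ell^{7/2}\psi\big). \tag{4.3}$$

For $p=\infty$, (4.3) is essentially the bound of [24, Remark 3], which Theorem 3.1 shows to be sharp. For finite $p$, it removes a factor $r^{1/p}$ from the second term of that bound.

Let $R_p$ be the infimum of those $t$ for which some design in $\mathfrak D(n,nK)$ and some estimator satisfy $\sup_{\rho\in\mathcal S_{m,r}}\mathbb P_\rho(\|\hat\rho-\rho\|_p\ge t)<1/3$. We write $\approx$ for equality up to constants and powers of $\ell$.

**Corollary 4.2.** For all $K\ge1$ and $1\le p\le\infty$,
$$R_p\approx\begin{cases}\phi_p+\psi, & n\ge Cmr\ell^6,\\ (\tau^{1-1/p}\wedge1)+(m/n)^{(1-1/p)\wedge(1/2)}, & n\le mr/2.\end{cases}$$

For comparison we record what a random design achieves. The argument is the usual one-step correction on fresh data; see [7] for a related use of sample splitting.

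Let $n$ be even, and compute $\hat\rho$ from the first half of the sample. Let $\check\rho$ be a density matrix closest in operator norm to
$$\tilde\rho=\hat\rho+\frac{2m}n\sum_{j>n/2}(Y_j-\langle\hat\rho,W_j\rangle)W_j .$$

**Proposition 4.3.** Fix $\rho\in\mathcal S_{m,r}$ and draw $n\ge Cmr\ell^6$ Pauli observables independently and uniformly. With probability at least $1-4/m$ over the design and the outcomes, $\|\check\rho-\rho\|_p\le C\ell^{1/2}\phi_p$ for all $p$.

## 5. Discussion

Suppose $N\ge m^2r^2$, so that $\phi_p=\tau r^{1/p}$. Write $n=mr^\alpha$, subject to (2.1), and ignore logarithms.

1. **$0\le\alpha<1$.** Here $R_p\approx(m/n)^{(1-1/p)\wedge(1/2)}$, and additional copies do not help. For $p=\infty$ this is the level $\sqrt{m/n}$ at which the bounds of [24, Theorem 4.2] and [25] stop improving. For a fixed design, that saturation is unavoidable.

2. **$1<\alpha<2$.** Here $R_p\approx\tau(r^{1/p}+r^{1-\alpha/2})$. Fixed designs attain the rate of complete tomography exactly when $p\le2/(2-\alpha)$, while random designs attain it for all $p$. As $\alpha$ decreases to $1$, the fixed-design error in operator norm becomes as large as the error in Frobenius norm.

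3. **$\alpha\ge2$.** Here $R_p\approx\tau r^{1/p}$ for all $p$, as proved in [24].

Several points remain open. The powers of $\ell$ are not optimized, and Corollary 4.2 omits the window $mr/2<n<Cmr\ell^6$. For Pauli designs that spend more than a fraction $1/m$ of the copies on one observable, Theorem 3.1 applies only with $N$ replaced by $m\max_jK_j$. Finally, we do not know whether (4.1) itself, without the correction step, attains $\phi_p$ under a random design with $n\approx mr$.

## 6. Proofs

### 6.1. Proof of the minimax lower bounds

We assume Proposition 3.4, which is proved in Section 6.3, and use it through the following test. Suppose that the values of $\langle F,\cdot\rangle$ under two priors are separated by $\Delta$, where $\|F\|_1\le1$. Suppose also that the two laws of the data are within total variation distance $1/10$. Compare $\langle F,\hat\rho\rangle$ with the midpoint of the gap. The two error probabilities sum to at least $9/10$, and each error forces $\|\hat\rho-\rho\|_\infty\ge\Delta/2$. Hence this event has probability at least $1/3$ for some parameter.

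**Proof of Theorem 3.2(ii).** For a uniform unit vector $x\in\mathbb C^m$,
$$\mathbb E|\mathcal A(xx^*)|^2=\frac{\sum_j\|A_j\|_2^2+|\mathcal AI|^2}{m(m+1)}\le\frac{2N}m .$$
So with probability at least $1/2$, the state $\rho_0=xx^*$ satisfies $|\mathcal A\rho_0|^2\le4N/m$. Fix such an $x$ and put
$$\rho_\Theta=(1-\operatorname{tr}\Theta)\rho_0+\Theta,\qquad A_j^\circ=A_j-\langle A_j,\rho_0\rangle I. \tag{6.1}$$
Then $\mathcal A\rho_\Theta=\mathcal A\rho_0+\mathcal A^\circ\Theta$. By the triangle inequality, $A^\circ$ is $9N$-bounded.

Apply Proposition 3.4 to $A^\circ$ with $V_0=\ker\rho_0$, rank $r-1$, and $N'=9N\vee64m^2r^2$ in place of $N$. Then $\operatorname{tr}\Theta_i\le1/8$, so $\rho_{\Theta_i}\in\mathcal S_{m,r}$. Moreover $\langle F,\rho_\Theta\rangle=\langle F,\Theta\rangle$, and the gap is at least $c\psi\ell^{-11/2}$. The test above finishes the proof. ∎

Part (i) is proved in Section 6.6. For discrete outcomes we use a simulation.

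**Lemma 5.** Let $|a_j|\le1/4$, $B_j\in\mathbb H_m$ and $A_j=\sqrt{320\,\ell K_j}\,B_j$. There is a Markov kernel, not depending on $\Theta$, with the following property. If $\max_j|\langle B_j,\Theta\rangle|\le1/4$, the kernel maps $\mathcal A\Theta+g$ to within total variation distance $m^{-10}|\mathcal A\Theta|$ of a family of independent signs, $K_j$ of which have mean $a_j+\langle B_j,\Theta\rangle$.

*Proof.* Put $\sigma^{-2}=320\ell$ and $x_j=\langle B_j,\Theta\rangle$. By sufficiency of the sample mean, the $j$-th observation can be turned into $K_j$ independent $\mathcal N(x_j,\sigma^2)$ variables. Clip each to $[-1/2,1/2]$, add $a_j$, and draw a sign with the resulting mean.

This sign has mean $a_j+f(x_j)$, where $f(0)=0$ and, for $|x|\le1/4$,
$$0\le1-f'(x)=\mathbb P(|x+\sigma g_1|>1/2)\le2e^{-1/(32\sigma^2)}=2m^{-10}.$$
Two signs with means $s,s'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $2(s-s')^2$. The total divergence is therefore at most $8m^{-20}\sum_jK_jx_j^2$. Apply Pinsker's inequality. ∎

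**Proof of Theorem 3.1.** Discard the identity observable, which carries no information. For a uniform unit vector $x$, concentration on the sphere gives $|x^*W_jx|\le1/4$ for all $j$, with probability at least $1-2m^2e^{-cm}$. We can therefore choose $\rho_0$ as in the preceding proof, for the design $A_j=\sqrt{320\ell K_j}\,W_j$, so that in addition $a_j=\langle W_j,\rho_0\rangle$ satisfies $|a_j|\le1/4$. It suffices to prove the bound for each term separately.

*The term $\phi_p$.* This step follows [15, 24]. Let $k=\lfloor r/2\rfloor\wedge\lceil1/\tau\rceil$. By Pajor [18], there are $2^{k(m-k)}$ projectors $P_i$ of rank $k$ with pairwise Schatten $p$-distances at least $ck^{1/p}$. For a unitary $U$ and a small constant $c_0$, put $\Theta_i=c_0(\tau\wedge1)UP_iU^*$.

The traces of the $\Theta_i$ are equal and at most $1/8$. Hence the states $\rho_{\Theta_i}$ lie in $\mathcal S_{m,r}$ and are $c\phi_p$-separated. The divergence between the data laws for $i$ and $1$ is at most $2\sum_jK_j\langle W_j,\Theta_i-\Theta_1\rangle^2$. For Haar distributed $U$, its mean is at most
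$$\frac{2Nm}{m^2-1}\cdot2kc_0^2\tau^2\le8c_0^2km .$$
Fix $U$ for which the average over $i\ne1$ obeys this bound. Fano's inequality [22, Theorem 2.5] gives the claim when $c_0$ is small.

*The term $\psi$.* If $r<C\ell^6$, then $\psi/\ell^6\le C(\tau\wedge1)\le C\phi_p$, and the previous step suffices. Otherwise, take the priors from the proof of Theorem 3.2(ii), for the $320\ell N$-bounded design $A$. Their gap is at least $c\psi/\ell^6$.

With $B_j=W_j-a_jI$, we have
$$|\langle B_j,\Theta_i\rangle|\le2\operatorname{tr}\Theta_i\le\tfrac14,\qquad|\mathcal A^\circ\Theta_i|\le\sqrt{N'}\operatorname{tr}\Theta_i\le m^2.$$
By Lemma 5, the two laws of the Pauli outcomes are within distance $1/20+2m^{-8}\le1/10$. Apply the test, and use $\|\cdot\|_p\ge\|\cdot\|_\infty$.

*The case $n\le mr/2$.* Let $k=\lceil2n/m\rceil$, so that $k\le r\wedge(m/2)$. Consider the Hermitian matrices whose two diagonal blocks, of sizes $k$ and $m-k$, vanish. This space has dimension $2k(m-k)\ge2n$, and it has an orthonormal basis of matrices with nuclear norm $\sqrt2$.

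Its subspace orthogonal to all $W_j$ has at least half the dimension. So some basis element $S$ has a projection $Z$ onto that subspace with $\langle Z,S\rangle\ge1/2$. Thus $\|Z\|_\infty\ge2^{-3/2}$ and $\|Z\|_1\le\sqrt{2k}$.

The spectrum of $Z$ is symmetric and $\operatorname{rank}Z\le2k$. Hence the states $2Z_\pm/\|Z\|_1$ belong to $\mathcal S_{m,r}$ and give identical data laws. Their distance is
$$2\|Z\|_p/\|Z\|_1\ge c\,\big(k^{-1/2}\vee k^{-(1-1/p)}\big).\qquad∎$$

**Proof of Theorem 3.3.** Let $\rho_0$ be the normalized projector onto a random subspace of dimension $\lfloor r/2\rfloor$. Concentration on the sphere and a union bound let us fix $\rho_0$ so that $p_i=e_i^*\rho_0e_i\in[1/(2m),2/m]$ for all $n=Mm$ basis vectors. Put $B_i=e_ie_i^*/p_i-I$. In the state $\rho_\Theta$ of (6.1), outcome $i$ has probability $p_i(1+\langle B_i,\Theta\rangle)$.

We have $\|B_i\|_\infty\le2m$ and $\|B_i\|_2^2\le5m^2$. Summing over one basis,
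$$\sum_ip_i\langle B_i,\Theta\rangle^2=\sum_i\frac{(e_i^*\Theta e_i)^2}{p_i}-(\operatorname{tr}\Theta)^2\le2m\|\Theta\|_2^2 .$$
With $T=\lceil16K/m\rceil$, the design $A_i=\sqrt{320\ell T}\,B_i$ is therefore $N'$-bounded for $N'=CmN\ell$.

Apply Proposition 3.4 with $V_0=\ker\rho_0$ and rank $\lfloor r/2\rfloor$. The gap is at least $c\ell^{-6}r\sqrt{m/(MN)}$. Since $N\ge m^3r^2$, the traces of $\Theta_0,\Theta_1$ are at most $1/(8m)$. So Lemma 5 provides, up to an error $m^{-8}$, a supply of $T$ signs with mean $\langle B_i,\Theta\rangle$ for each $i$.

To simulate one basis, draw $i$ with probability $p_i$ and accept it if a fresh sign of index $i$ equals $+1$. The acceptance probability is $1/2$, and the accepted indices have the required law. By Chernoff's inequality, $4K$ draws per basis give at least $K$ acceptances and use no index more than $T$ times, except with probability $2m^2e^{-cK/m}$. This is negligible because $K\ge m^2$. The two data laws are thus within distance $1/10$, and the test applies. ∎

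### 6.2. Proof of the upper bounds

**Proof of Theorem 4.1.** The matrix $\frac mn\sum_j(Y_j-\langle\rho,W_j\rangle)W_j$ is a sum of $N$ independent centered matrices. Each has norm at most $2m/N$, and the total variance is at most $\tau^2$. By Lemma 1(b), the sum has norm at most $\epsilon$ with probability at least $1-1/m$.

On this event $\rho$ is feasible, and $\Delta=\hat\rho-\rho$ satisfies $\|\mathcal R\Delta\|_\infty\le2\epsilon$. By (2.2), for every $B\in\mathbb H_m$,
$$\langle\Delta,B\rangle\le\lambda\|B\|_1+\gamma\|\Delta\|_1\|B\|_2,\qquad\lambda=2\epsilon+\gamma\|\Delta\|_2+\gamma^2\|\Delta\|_1. \tag{6.2}$$
Put $\mu=\epsilon+\gamma^2\|\Delta\|_1$. Taking $B=\Delta$ gives
$$\|\Delta\|_2^2\le4\epsilon\|\Delta\|_1+6\gamma^2\|\Delta\|_1^2\le6\mu\|\Delta\|_1, \tag{6.3}$$
and hence $\lambda\le5\mu$.

Next let $B$ be obtained by soft thresholding the eigenvalues of $\Delta$ at level $\lambda$. Then $\langle\Delta,B\rangle=\|B\|_2^2+\lambda\|B\|_1$, so (6.2) gives $\|B\|_2\le\gamma\|\Delta\|_1$. Also $\|\Delta-B\|_\infty\le\lambda$ and $\|\Delta-B\|_1\le\|\Delta\|_1$. For $p\ge2$ it follows that
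$$\|\Delta\|_p\le C\mu^{1-1/p}\|\Delta\|_1^{1/p}+\gamma\|\Delta\|_1. \tag{6.4}$$
For $p\le2$, (6.4) follows from (6.3) and $\|\Delta\|_p\le\|\Delta\|_1^{2/p-1}\|\Delta\|_2^{2-2/p}$.

Since $\|\Delta\|_p\le\|\Delta\|_1\le2$, (6.4) implies (4.2). If $n\ge Cmr\ell^6$, then $48r\gamma^2\le1$. Lemma 3 and (6.3) then give $\|\Delta\|_1\le32r\epsilon\wedge2$ and $\mu\le2\epsilon$, so (6.4) implies (4.3). ∎

**Proof of Corollary 4.2.** In a uniform sample of size $n\le m^2$, some observable occurs at least $s$ times with probability at most $m^2/s!$. So for $n\ge Cm\ell$ there is a list that satisfies (2.2) and defines a design in $\mathfrak D(n,nK)$. Theorem 4.1 then gives the upper bounds. For smaller $n$, the trivial bound $2$ suffices.

The lower bounds are those of Theorem 3.1. In the second case, either $r\tau\ge1$ and $\phi_p=\tau^{1-1/p}\wedge1$, or $\tau<1/r\le m/n$. ∎

**Proof of Proposition 4.3.** With probability at least $1-2/m$, the proof of Theorem 4.1 gives $\|\Delta\|_1\le Cr\epsilon$ and $\|\Delta\|_2\le C\sqrt r\,\epsilon$ for $\Delta=\hat\rho-\rho$. Condition on the first half of the sample, and write
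$$\tilde\rho-\rho=\frac2n\sum_{j>n/2}\big(\Delta-m\langle\Delta,W_j\rangle W_j\big)+\frac{2m}n\sum_{j>n/2}(Y_j-\langle\rho,W_j\rangle)W_j .$$
The terms of the first sum are centered and have norm at most $4m\|\Delta\|_1/n$. Their total variance is at most $2m\|\Delta\|_2^2/n$. By Lemma 1(b), both sums have norm at most $C\epsilon$ with probability at least $1-2/m$.

Thus $\|\check\rho-\rho\|_\infty\le C\epsilon$, and Lemma 3 gives $\|\check\rho-\rho\|_1\le Cr\epsilon\wedge2$. Interpolate between these two bounds. ∎

### 6.3. Proof of Proposition 3.4

A design defines two positive maps,
$$\Phi_1(B)=\sum_jA_jBA_j,\qquad\Phi_2(B)=\big(\operatorname{tr}(A_jBA_k)\big)_{j,k\le n}.$$
For random Hermitian matrices $U,U'$, let $d(U,U')$ be the total variation distance between the laws of $\mathcal AU+g$ and $\mathcal AU'+g$, where $g$ is independent of $U,U'$. Adding the same independent matrix to both arguments cannot increase $d$. Hence $d$ is subadditive over sums of independent matrices. Also $d(U,U+B)\le|\mathcal AB|$ for deterministic $B$.

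Put
$$J=\lceil10\log_2m\rceil,\qquad\kappa=\frac1{4J^2}.$$
The first lemma says that random matrices of rank $J$ can imitate a multiple of a projector of any rank.

**Lemma 6.** Let $P$ be a projector and let $h>0$ satisfy $h^2\|\Phi_i(P)\|_\infty\le1/(512J)$ for $i=1,2$. Then there are random matrices $U,U'\succeq0$ of rank at most $J$ such that
$$\mathbb EU\preceq2JhP,\qquad\mathbb EU'\preceq2JhP,\qquad d(U,U'+\kappa hP)\le m^{-8}.$$

The second lemma finds an approximate kernel element to which the first can be applied.

**Lemma 7.** Under the hypotheses of Proposition 3.4, there are $D,S,H\in\mathbb H_m$ with $0\preceq D\preceq P_{V_0}$ such that the following hold for the design $A'_j=DA_jD$ and its maps $\Phi_1,\Phi_2$.

(a) $DSD=S$, $\operatorname{rank}S\le2$, $\|S\|_1\le3$ and $\langle S,S-H\rangle\ge1$.

(b) $\|H\|_2^2\le512n/m^2\le1/2$ and $|\mathcal A'(S-H)|\le2m^{-10}\sqrt N$.

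(c) $\|\Phi_i(H^2)\|_\infty\le C\ell^2Nn/m^3$ for $i=1,2$.

**Proof of Proposition 3.4.** Take $D,S,H$ from Lemma 7. The map $\Theta\mapsto D\Theta D$ preserves positivity and $\langle S,\Theta\rangle$. It does not increase the rank or trace of a positive matrix, and its values are supported on $V_0$. Since $\mathcal A(D\Theta D)=\mathcal A'\Theta$, it suffices to construct the priors for the design $A'$. From here on, $d$ and $\Phi_i$ refer to $A'$.

*Step 1: expansion of $H$.* Put $h_q=2^{-q}\cdot4/\sqrt r$ for $q\ge0$. Let $H_0$ be the spectral part of $H$ with eigenvalues of modulus at least $h_0$. By (b), $\operatorname{rank}H_0\le r/32$.

For each remaining eigenvalue $\lambda$, expand $|\lambda|/h_0$ in base two. Let $P_{q,\pm}$ project onto the eigenvectors whose eigenvalue has sign $\pm$ and $q$-th digit $1$. Then
$$H-H_0=\sum_{q=1}^Jh_q(P_{q,+}-P_{q,-})+H_1,\qquad\|H_1\|_\infty\le m^{-10},$$
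and
$$h_q^2P_{q,\pm}\preceq H^2,\qquad\sum_{q,\pm}h_qP_{q,\pm}\preceq|H-H_0|.$$

*Step 2: imitation of $H-H_0$.* For a small constant $c_1$, put
$$\delta=c_1\ell^{-7/2}\tau\sqrt{m/n},\qquad R=\Big\lfloor\frac r{4J^2}\Big\rfloor,\qquad t=R\delta .$$
Then $t\asymp\ell^{-11/2}r\tau\sqrt{m/n}$. Lemma 6 applies to $P=P_{q,\pm}$ with $h=\delta h_q/\kappa$, because (c) gives
$$h^2\|\Phi_i(P)\|_\infty\le16J^4\delta^2\|\Phi_i(H^2)\|_\infty\le Cc_1^2/\ell\le1/(512J).$$
For the projectors $P_{q,-}$ we exchange the roles of $U$ and $U'$, which reverses the sign of the shift.

Add $R$ independent copies for each of the $2J$ projectors. This gives random matrices $U_0,U_1\succeq0$ of rank at most $2J^2R\le r/2$ such that
$$\mathbb EU_i\preceq8J^3t\,|H-H_0|,\qquad d\big(U_0,U_1+t(H-H_0-H_1)\big)\le2JRm^{-8}\le m^{-7}. \tag{6.5}$$

Since $t\sqrt N\le m^2$ and $\beta(A')\le N$, property (b) gives $t|\mathcal A'(S-H)|+t|\mathcal A'H_1|\le m^{-7}$. Put $Z=S-H_0$ and
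$$\Theta_0=U_0+tZ_-,\qquad\Theta_1=U_1+tZ_+.$$
These matrices are positive and have rank at most $r/2+2+r/32\le r$. They satisfy $d(\Theta_0,\Theta_1)=d(U_0,U_1+tZ)\le2m^{-7}$.

*Step 3: separation and trace.* By (a), $\langle S,Z\rangle\ge1-3h_0\ge3/4$. By (6.5) and $r\ge C\ell^6$,
$$\mathbb E|\langle S,U_i\rangle|\le\langle|S|,\mathbb EU_i\rangle\le24J^3th_0\le t/800 .$$
Property (b) gives $\|H\|_1\le C\sqrt{n/m}$, and so
$$\mathbb E\operatorname{tr}\Theta_i\le CJ^3t\sqrt{n/m}\le C\ell^{-5/2}r\tau\le r\tau/100 .$$

By Markov's inequality, the event $\{|\langle S,U_i\rangle|\le t/8,\ \operatorname{tr}\Theta_i\le r\tau\}$ has probability at least $0.98$. Condition each $\Theta_i$ on its event. Then $d(\Theta_0,\Theta_1)\le0.04+2m^{-7}\le1/20$, and almost surely
$$\langle S,\Theta_0\rangle\le t\langle S,Z_-\rangle+\frac t8,\qquad\langle S,\Theta_1\rangle\ge t\langle S,Z_-\rangle+\frac{5t}8 .$$
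Take $F=S/3$. ∎

### 6.4. Proof of Lemma 6

*Step 1: two lists with matching power sums.* We claim that there are $\lambda_i,\lambda_i'\in(0,1)$, $i\le J$, such that
$$\sum_i\lambda_i=\sum_i\lambda_i'+\kappa,\qquad\sum_i\lambda_i^k=\sum_i(\lambda_i')^k\quad(2\le k\le J). \tag{6.6}$$
Let $f$ be the monic Chebyshev polynomial of degree $J$ on $[0,1]$, and let $\lambda_i$ be its roots. On polynomials of degree at most $J$, define $\mathsf Lq(x)=(q(x)-q(0))/x$. Markov's polynomial inequality gives $\|\mathsf Lq\|\le\|q'\|\le2J^2\|q\|$ in the supremum norm on $[0,1]$. The monic polynomial $\tilde f=e^{\kappa\mathsf L}f$ therefore satisfies
$$\|\tilde f-f\|\le(e^{1/2}-1)\|f\|<\|f\|.$$
So $\tilde f$ alternates in sign at the $J+1$ extremal points of $f$, and it has $J$ roots $\lambda'_i$ in $(0,1)$.

Under the map $q\mapsto z^Jq(1/z)$, the operator $\mathsf L$ becomes multiplication by $z$ modulo $z^{J+1}$. Hence
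$$\prod_i(1-\lambda_i'z)=e^{\kappa z}\prod_i(1-\lambda_iz)+O(z^{J+1}).$$
Taking logarithms gives (6.6).

*Step 2: Laplace transforms.* Let $v_1,\dots,v_J$ be independent standard complex Gaussian vectors in the range of $P$, and put
$$X=h\sum_i\lambda_iv_iv_i^*,\qquad X'=h\sum_i\lambda_i'v_iv_i^*.$$
For $y\in\mathbb R^n$ define
$$M(y)=h\sum_jy_jPA_jP,\qquad[y]=2\|M(y)\|_\infty,\qquad\mathcal K=\{y:[y]\le1\}.$$
Thus $[\cdot]$ is a seminorm and $\mathcal K$ is its unit ball. With $s^2=1/(512J)$, the hypotheses imply
$$\Big\|\sum_j(hPA_jP)^2\Big\|_\infty\le s^2,\qquad\|M(z)\|_2^2\le s^2|z|^2 . \tag{6.7}$$

For $y\in\mathcal K$, Gaussian integration gives
$$\Psi(y):=\log\mathbb Ee^{\langle y,\mathcal AX\rangle}=-\sum_i\log\det(I-\lambda_iM(y)),$$
$$\Psi'(y):=\log\mathbb Ee^{\langle y,\mathcal A(X'+\kappa hP)\rangle}=\kappa\operatorname{tr}M(y)-\sum_i\log\det(I-\lambda_i'M(y)).$$
Expand the logarithms in powers of $M(y)$. By (6.6), the terms of degree at most $J$ agree. Putting $\eta=2m2^{-J}\le2m^{-9}$, we obtain on $\mathcal K$
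$$|\Psi-\Psi'|\le\sum_{k>J}\frac Jk\,m2^{-k}\le\frac\eta2. \tag{6.8}$$
By (6.7), the second derivative in a direction $z$ satisfies
$$\partial_z^2\Psi(y)=\sum_i\lambda_i^2\operatorname{tr}\Big[\big((I-\lambda_iM(y))^{-1}M(z)\big)^2\Big]\le4Js^2|z|^2\le\frac{|z|^2}2. \tag{6.9}$$

*Step 3: a reference law.* The function
$$b\mapsto\int_{\mathcal K}\exp\{\Psi(y)+\langle b,y\rangle-|y|^2/2\}\,dy$$
is finite and smooth on $\mathbb R^n$, because $\Psi$ is bounded on $\mathcal K$. It tends to infinity with $|b|$, because $\mathcal K$ contains a neighborhood of $0$. Fix a minimizer $b$. Let $\zeta$ be the probability measure on $\mathcal K$ with density proportional to the integrand. The first order condition says that $\zeta$ has mean zero.

By (6.9), $\zeta$ has a log-concave density with respect to $\mathcal N(0,2I_n)$. (Log-concavity of an auxiliary Gaussian field is used in a similar way for spin systems in [2].) Apply Lemma 2 to the convex function $\operatorname{tr}e^{\theta M(y)}$, and then apply Lemma 1(a). This gives $\int\operatorname{tr}e^{\theta M(y)}d\zeta\le me^{\theta^2s^2}$. Chernoff's bound, and Lemma 1(a) once more, yield
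$$\zeta\big([y]>\tfrac12\big)\le2me^{-1/(64s^2)}\le\eta,\qquad\mathbb P\big([g]>\tfrac18\big)\le2me^{-1/(512s^2)}\le\eta. \tag{6.10}$$

Define $\zeta'$ in the same way from $\Psi'$, with the same $b$. By (6.8), $e^{-\eta}\le d\zeta'/d\zeta\le e^\eta$. So $\zeta$ and $\zeta'$ are within total variation distance $\eta$, and $\zeta'([y]>1/2)\le2\eta$.

*Step 4: the priors.* Let $\gamma$ be the Gaussian law of $v=(v_1,\dots,v_J)$, and put $\xi=\mathcal AX+b$. Give $(v,y)$ the joint law proportional to
$$\mathbf 1_{\mathcal K}(y)\exp\{\langle y,\xi\rangle-|y|^2/2\}\,\gamma(dv)\,dy .$$
Let $U$ be the matrix $X$ under this law. The formula shows three things.

- The marginal law of $y$ is $\zeta$.
- Given $v$, the vector $y$ has the law $\mathcal N(\xi,I_n)$ conditioned on $\mathcal K$.
- Given $y$, the $v_i$ are centered Gaussian with covariances $P(I-\lambda_iM(y))^{-1}P\preceq2P$.

The last fact gives $\mathbb EU\preceq2JhP$. Define $U'$ likewise from $X'$, using $\xi'=\mathcal A(X'+\kappa hP)+b$. The corresponding marginal law of $y$ is $\zeta'$, and $\mathbb EU'\preceq2JhP$.

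*Step 5: removing the conditioning.* For fixed $\xi$, the function $G(u)=\mathbb P([\xi+g]\le u)$ is positive for $u>0$, and it is log-concave by Prékopa's theorem. Hence $G(u-\frac12)/G(u)$ is nondecreasing on $u>\frac12$. If $[\xi]>7/8$, take $u=[\xi]+1/8>1$. By (6.10),
$$\frac{G(1/2)}{G(1)}\le\frac{G([\xi]-3/8)}{G([\xi]+1/8)}\le\frac\eta{1-\eta}\le\frac12 .$$
So, given any $v$ with $[\xi]>7/8$, the event $[y]>1/2$ has probability at least $1/2$. Under the joint law, therefore,
$$\mathbb P([\xi]>7/8)\le2\,\zeta([y]>1/2)\le2\eta.$$

When $[\xi]\le7/8$, conditioning on $\mathcal K$ changes $\mathcal N(\xi,I_n)$ by at most $\eta$ in total variation, again by (6.10). Thus the law of $\mathcal AU+b+g$ is within $3\eta$ of $\zeta$. In the same way, the law of $\mathcal A(U'+\kappa hP)+b+g$ is within $5\eta$ of $\zeta'$. We conclude that $d(U,U'+\kappa hP)\le9\eta\le m^{-8}$. ∎

### 6.5. Proof of Lemma 7

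We bound a Gaussian chaos by iterating Lemma 1(a), a method due to Haagerup and Pisier [12]; see also [1]. The following lemma is one step of the iteration.

**Lemma 8.** Let $\Phi(B)=\sum_\alpha C_\alpha^*BC_\alpha$, and let $G=\sum_ig_iG_i$ with independent standard complex Gaussians $g_i$. The matrices may be rectangular. Suppose that their dimensions and the number of indices $\alpha$ are at most $m^3$. Put
$$v=\|\Phi(\mathbb EG^*G)\|_\infty+\beta(C)\,\beta((G_i)).$$
Then $\mathbb P(\|\Phi(G^*G)\|_\infty\ge u)\le2m^6e^{-u/(2v)}$ for all $u>0$. In particular, $\mathbb E\|\Phi(G^*G)\|_\infty\le C\ell v$.

*Proof.* Stack the matrices $GC_\alpha$ vertically to form $Z=\sum_ig_iZ_i$. Then $Z^*Z=\Phi(G^*G)$ and $\sum Z_i^*Z_i=\Phi(\mathbb EG^*G)$.

Given vectors $x_i$, put $M_s=\sum_ix_ie_s^*G_i$, where the $e_s$ are coordinate vectors. Then
$$\Big|\sum_iZ_ix_i\Big|^2=\sum_{s,\alpha}|\operatorname{tr}(C_\alpha M_s)|^2\le\beta(C)\sum_s\|M_s\|_2^2 .$$
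Writing $x_i(k)$ for the coordinates of $x_i$, we also have
$$\sum_s\|M_s\|_2^2=\sum_k\Big\|\sum_ix_i(k)G_i\Big\|_2^2\le\beta((G_i))\sum_i|x_i|^2 .$$
Thus $\|\sum Z_iZ_i^*\|_\infty\le\beta(C)\beta((G_i))$. Apply Lemma 1(a). ∎

Both maps of a design have this form. For $\Phi_1$, take $C_j=A_j$. For $\Phi_2$, take the $m\times n$ matrices $C_s=(A_1e_s,\dots,A_ne_s)$, $s\le m$. In either case,
$$\|\Phi_i(I)\|_\infty\vee\beta(C)=\Big\|\sum_jA_j^2\Big\|_\infty\vee\beta(A). \tag{6.11}$$

**Proof of Lemma 7.**

*Step 1: balancing the design.* This step is a matrix version of the reweighting of leverage scores in [8]. At most $m/12$ eigenvalues of $\sum A_j^2$ exceed $12N$. So there is a subspace $V\subset V_0$ of dimension at least $m/4$ with $P_V(\sum A_j^2)P_V\preceq12N\,I$. Compress the $A_j$ to $V$, and regard all matrices in this step as operators on $V$.

Put $\nu=8n/m$ and $\omega=Nm^{-20}$. For $0\prec T\preceq I$, let $\Gamma(T)=(\operatorname{tr}(A_jTA_kT))_{j,k}$ and
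$$\varphi(T)=\log\det(\omega I_n+\Gamma(T))-2\nu\log\det T .$$
Since $\Gamma(T)\succeq0$, we have $\varphi(T)\to\infty$ as $\det T\to0$. So $\varphi$ has a minimizer $T$. Put $D=T^{1/2}$ and $A_j'=DA_jD$. Then $\|\sum(A'_j)^2\|_\infty\le12N$ and $\beta(A')\le N$.

The Gram matrix of $A'$ is $\Gamma=\Gamma(T)$. Define Hermitian matrices
$$E_k=\sum_j\big((\omega I_n+\Gamma)^{-1/2}\big)_{kj}A_j',\qquad\Sigma=\sum_kE_k^2 .$$
The Gram matrix of $E$ is $\Gamma(\omega I_n+\Gamma)^{-1}$. Hence $\beta(E)\le1$ and $\operatorname{tr}\Sigma\le n$.

The derivative of $\varphi(D(I+\theta Z)D)$ at $\theta=0$ is $2\operatorname{tr}((\Sigma-\nu I)Z)$, and it is nonnegative in every feasible direction $Z$. The directions $Z=-xx^*$ give
$$\Sigma\preceq\nu I. \tag{6.12}$$
The direction $Z=T^{-1}-I\succeq0$ is also feasible. Together with (6.12), it gives $(\nu I-\Sigma)(T^{-1}-I)=0$. So $\Sigma$ acts as $\nu I$ on the range of $T^{-1}-I$, and this range has dimension at most $n/\nu=m/8$. Therefore $L=\ker(T-I)$ has dimension $m_L\ge m/8$. Extend all matrices by zero outside $V$.

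*Step 2: the kernel element.* Let $u,w$ be independent standard complex Gaussian vectors in $L$. Put
$$S=\frac{uw^*+wu^*}{m_L},\qquad H=\sum_k\langle E_k,S\rangle E_k .$$
Then $DSD=S$. With probability tending to one as $m\to\infty$, we have $\|S\|_2^2\ge3/2$ and $\|S\|_1\le3$. Moreover,
$$\mathbb E\langle S,H\rangle=\frac2{m_L^2}\sum_k\|P_LE_kP_L\|_2^2\le\frac{128n}{m^2}.$$
Since $\langle S,H\rangle\ge0$, it is at most $512n/m^2\le1/2$ with probability at least $3/4$. These events imply (a).

Put $Q=(\mathcal A')^*\mathcal A'$, an operator on $\mathbb H_m$. Then $H=Q(Q+\omega)^{-1}S$. It follows that
$$\|H\|_2^2\le\langle S,H\rangle,\qquad|\mathcal A'(S-H)|^2=\langle S,\omega^2Q(Q+\omega)^{-2}S\rangle\le\frac\omega4\|S\|_2^2 .$$
So the same events imply (b).

*Step 3: proof of (c).* Let $\Phi$ be either map of the design $A'$. By (6.11), $\|\Phi(I)\|_\infty\vee\beta(C)\le12N$. Write
$$H=\frac{G+G^*}{m_L},\qquad G=\sum_k(w^*E_ku)E_k .$$
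The matrices $G$ and $G^*$ have the same law, and $(G+G^*)^2\preceq2(G^*G+GG^*)$. It is therefore enough to bound $\mathbb E\|\Phi(G^*G)\|_\infty$.

Let $(f_i)$ be an orthonormal basis of $L$. Given $w$, the matrix $G$ is a Gaussian series in the coordinates of $u$, with coefficients $G_i=\sum_k(w^*E_kf_i)E_k$. Since $\beta(E)\le1$,
$$\beta((G_i))\le\sup_{|x|=1}\sum_k|w^*E_kx|^2=\Big\|\sum_kE_kww^*E_k\Big\|_\infty .$$
Apply Lemma 8 to the family $E$ and the Gaussian row vector $w^*$. With (6.12), this gives
$$\mathbb E\beta((G_i))\le C\ell(\nu+1)\le C\ell\nu .$$

Next stack the $G_i$ vertically to form $\tilde G$, so that $\mathbb E(G^*G\mid w)=\tilde G^*\tilde G$. The matrix $\tilde G$ is a Gaussian series in the conjugated coordinates of $w$. Its coefficients satisfy
$$\beta\le\sup_{|x|=1}\sum_{i,k}|x^*E_kf_i|^2\le\|\Sigma\|_\infty\le\nu .$$
Furthermore,
$$\mathbb E\tilde G^*\tilde G=\sum_{k,k'}\operatorname{tr}(P_LE_kP_LE_{k'})E_kE_{k'}\preceq\Sigma\preceq\nu I,$$
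because the coefficients in this sum form a Gram matrix of norm at most $1$. By Lemma 8, $\mathbb E\|\Phi(\tilde G^*\tilde G)\|_\infty\le C\ell N\nu$.

Finally, apply Lemma 8 to $G$ conditionally on $w$:
$$\mathbb E\|\Phi(G^*G)\|_\infty\le C\ell\Big(\mathbb E\|\Phi(\tilde G^*\tilde G)\|_\infty+12N\,\mathbb E\beta((G_i))\Big)\le C\ell^2N\nu .$$
Thus $\mathbb E\|\Phi(H^2)\|_\infty\le C\ell^2Nn/m^3$. By Markov's inequality, (c) holds for both maps with probability at least $3/4$, after enlarging $C$. Some pair $(u,w)$ therefore satisfies (a), (b) and (c) together. ∎

### 6.6. Proof of Theorem 3.2(i)

We must remove the hypothesis $\beta(A)\le N$. The idea is to cancel the most precisely measured directions by a linear correction of small rank.

There is a subspace $V$ of dimension at least $m/2$ with $P_V(\sum A_j^2)P_V\preceq2N\,I$. Restrict the parameter to matrices supported on $V$, and replace $A_j$ by $P_VA_jP_V$. Let $\Gamma$ be the Gram matrix of this design. Put
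$$\tilde A_k=\sum_j\big((\Gamma+NI_n)^{-1/2}\big)_{kj}A_j .$$
Then $\beta(\tilde A)\le1$ and $\|\sum\tilde A_k^2\|_\infty\le2$. Let $\Phi$ be the map $\Phi_2$ of $\tilde A$.

For a standard complex Gaussian vector $x$ in $V$, we have $\mathbb E\Phi(xx^*)=\Phi(I)$. By (6.11), the tail bound of Lemma 8 holds for $\Phi(xx^*)$ with $v\le3$. So replacing $\Phi(xx^*)$ by zero whenever its norm exceeds $C\ell$ changes its mean by at most $1/4$ in operator norm. By Lemma 1(b), there are vectors $x_1,\dots,x_s\in V$, with $s\le C\ell^3$, for which the average of these truncated matrices is within $1/2$ of $\Phi(I)$.

Suppose that $Y=\sum y_jA_j$ satisfies $Yx_i=0$ for all $i$. Put $z=(\Gamma+NI_n)^{1/2}y$, so that $Y=\sum z_k\tilde A_k$. Then $z^\top\Phi(x_ix_i^*)z=|Yx_i|^2=0$, and therefore
$$\|Y\|_2^2=z^\top\Phi(I)z\le\tfrac12|z|^2=\tfrac12\big(\|Y\|_2^2+N|y|^2\big).$$
We have shown that
$$Yx_1=\dots=Yx_s=0\quad\Longrightarrow\quad\|Y\|_2^2\le N|y|^2. \tag{6.13}$$

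Let $V_0$ be the orthogonal complement of $x_1,\dots,x_s$ in $V$, so that $\dim V_0\ge m/3$. Let $\mathcal T$ be the space of Hermitian matrices supported on $V$ whose compression to $V_0$ vanishes. Its elements have rank at most $2s$. Let $\mathsf P$ be the projector in $\mathbb R^n$ onto $(\mathcal A\mathcal T)^\perp$.

If $y=\mathsf Py$, then $Y=\sum y_jA_j$ is orthogonal to $\mathcal T$, and so it is supported on $V_0$. By (6.13), the design $\mathsf P\mathcal A$ is $N$-bounded. Apply Proposition 3.4 to it, with the subspace $V_0$ and rank $\lfloor r/2\rfloor$.

Since $(I_n-\mathsf P)\mathcal A\Theta\in\mathcal A\mathcal T$, there is a linear map $\mathcal C$ with values in $\mathcal T$ such that
$$\mathcal A(\Theta+\mathcal C\Theta)=\mathsf P\mathcal A\Theta .$$
The matrices $\Theta_i+\mathcal C\Theta_i$ have rank at most $r/2+2s\le r$, and their data laws are within distance $1/20$. Because $F$ is supported on $V_0$, we have $\langle F,\mathcal C\Theta\rangle=0$, so the gap is unchanged. The test of Section 6.1 completes the proof. ∎
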